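\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\lk}{\mathsf e}

\begin{document}

\title{From One Atom to $n$: The Atomic Structure of Random Networks under Absolute Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that people adopt a behavior exactly when at least $t\ge2$ of their friends do. An atom, in the sense of Jackson and Storms, is a maximal group of people who behave alike in every equilibrium. We find the point at which a random network stops being a single atom. Let $p$ be bounded away from 1 and let $\kappa=np^t(1-\frac{tp}{t+1})/\log n$. If links are independent with probabilities at least $p$, and $\kappa$ exceeds $1/2$ by a constant, then with high probability there is one atom. The previous bound was for fixed $t$ and had $t$ in place of $1/2$. The new constant is optimal for both fixed and growing $t$. An Erd\H{o}s--R\'enyi network with $p\ge n^{-1/2}$ and $t$ at most a small constant times $np$ has several atoms when $\kappa$ is below $1/2$ by a constant. Every node is its own atom when $\kappa$ is below $\frac12-\frac1{t+1}$ by a constant. For $p=1/2$ the number of atoms jumps from 1 to $n$ at $t=\log_2(n/\log n)$.

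\medskip
\noindent\textsc{JEL Classification Codes:} C72, D85, Z13

\noindent\textsc{Keywords:} Social Networks, Atoms, Conventions, Complex Contagion, Games on Networks, Random Graphs, Sharp Thresholds
\end{abstract}

\section{Introduction}

Some behaviors pay off once a certain number of friends take part, however many friends one has. A card game needs enough players, and a group chat needs enough members. Suppose that each person adopts such a behavior if and only if at least $t$ friends do. An equilibrium, or convention, is then a group in which every member has at least $t$ friends and every outsider has fewer.

Jackson and Storms (2023) use conventions to define communities. Two people belong to the same atom if no convention separates them. A network with a single atom can only sustain full adoption or none. A network with many atoms can sustain pockets of adoption that neither spread nor die out. We ask which values of $t$ produce a single atom.

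For fixed $t$, Jackson and Storms prove that a stochastic block model has a single atom if all linking probabilities exceed $(1+\varepsilon)(t\log n/n)^{1/t}$.\footnote{This is their Theorem 3, in the supplementary appendix of the November 2023 draft. The remarks on growing $t$ directly follow it.} They leave open how fast $t$ may grow with $n$. They also assert, without a separate proof, that the conclusion persists as long as $t$ is below a suitable constant fraction of the expected degree. On that view, a threshold can divide a well-connected society only if it is a sizable share of a person's friends.

We determine how far their theorem can be improved. First, the factor $t$ in front of $\log n$ can be replaced by $1/2$. This holds for arbitrary independent links with probabilities at least $p$, and it extends to growing $t$.

Second, no further improvement of the constant is possible, even in an Erd\H{o}s--R\'enyi network. Just past this point several atoms appear, and shortly afterwards every node is its own atom. For $p\ge n^{-1/2}$ bounded away from 1, the atoms remain single nodes as $t$ rises to a small constant times the expected degree.

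For example, let every pair of people be friends with probability $1/2$. The society is one atom when $t$ is slightly below $\log_2(n/\log n)$. It has $n$ atoms when $t$ is slightly above that value, and also when $t=\sqrt n$ or $t=n/\log n$. The assertion about growing $t$ is therefore false. A threshold that is a vanishing share of a person's friends can separate any two people, in a network with no homophily.

\paragraph{The Related Literature.}
Cohesive sets come from Morris (2000). Groups that are dense inside and sparsely linked to each outsider were proposed as clusters by Mishra, Schreiber, Stanton, and Tarjan (2007). The closest work is that of Jackson and Storms. Their Theorem 4 gives the sharp threshold for closed sets, in which only outsiders are constrained. Conventions also constrain their members, which accounts for the different constant.

The irreversible version of the adoption process is bootstrap percolation, studied on random graphs by Janson, \L uczak, Turova, and Vallier (2012) and Angel and Kolesnik (2018). That literature asks whether a random seed set, or some small seed set, spreads. We ask whether every self-sustaining set spreads.

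For the fractional threshold $1/2$, conventions are essentially friendly partitions. Ferber, Kwan, Narayanan, Sah, and Sawhney (2022) find bisections of $G(n,1/2)$ that satisfy almost every node. Dandi, Gamarnik, and Zdeborov\'a (2023) obtain positive margins for almost every node at other densities as well. Minzer, Sah, and Sawhney (2023) satisfy every node of $G(n,1/2)$, using a computer-assisted second moment calculation. These results concern balanced partitions under majority rule, and do not give conventions for an absolute threshold.

Two of our tools adapt known ideas. Lemma \ref{plant} plants a structure and then resamples it from the posterior, as in Achlioptas and Coja-Oghlan (2008) and Mossel, Niles-Weed, Sun, and Zadik (2022). Lemma \ref{row} is an analog of the estimates for adding one constraint to a perceptron in Talagrand (1999), Xu (2021), and Nakajima and Sun (2023). We prove both lemmas in full.

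\section{A Model}

\subsection{Networks}

A network $g$ is a simple undirected graph on $N=\{1,\dots,n\}$. Node $i$ has neighbors $N_i$, and $d_i(S)=|N_i\cap S|$. In the Erd\H{o}s--R\'enyi network $G(n,p)$, each link is present independently with probability $p$.

Throughout, $\bar p<1$ is fixed, $p=p(n)\le\bar p$, and $t=t(n)\ge2$ is an integer. Logarithms are natural unless a base is shown. An event holds \emph{with high probability} (whp) if its probability tends to 1 as $n$ grows.

\subsection{Conventions and Atoms}

A set $S$ is \emph{cohesive} if $d_i(S)\ge t$ for all $i\in S$, and \emph{closed} if $d_i(S)<t$ for all $i\notin S$. A \emph{convention} is a set that is both. It is \emph{proper} if it is neither $\emptyset$ nor $N$. Two nodes are in the same \emph{atom} if every convention contains both or neither.

If a cohesive set lies inside a closed set, then some convention lies between them. To find it, start from the cohesive set and repeatedly add any node with $t$ neighbors in the current set.

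The smallest possible proper conventions are cliques on $t+1$ nodes. Let $\pi(s)=\Pr(\Bin(s,p)\ge t)$. In $G(n,p)$, about $n\pi(t+1)$ outsiders are expected to want to join such a clique. The results depend on a normalization of this number:
\[
\kappa=\frac{n\pi(t+1)}{(t+1)\log n}=\frac{np^t}{\log n}\Big(1-\frac{tp}{t+1}\Big).
\]

\section{The Atomic Structure under Absolute Thresholds}

\subsection{When the Network Is a Single Atom}

\begin{theorem}\label{one}
Suppose that $\kappa\ge\frac12+\delta$ for a fixed $\delta>0$. Let links be independent, with arbitrary probabilities $p_{vw}\ge p$. Then whp there is no proper convention, so $N$ is the only atom.
\end{theorem}

The theorem covers every stochastic block model with probabilities at least $p$, with any number of blocks. It also covers the union of $G(n,p)$ with any fixed network. For fixed $t$, the condition of Jackson and Storms amounts to $\kappa\ge t+\delta$.

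The general case does not follow from the case of $G(n,p)$, because an added link can turn a closed set into a convention. The proof shows that extra probability cannot help much. Any part of the network that supplies many more cliques also supplies many outsiders who would join them.

\subsection{When Every Node Is an Atom}

Since $t\ge2$, the hypothesis of Theorem \ref{one} requires $p\ge n^{-1/2}$ for large $n$. The next theorem gives a converse throughout that range.

\begin{theorem}\label{many}
There is $\varepsilon=\varepsilon(\bar p)>0$ for which the following holds. Consider $G(n,p)$ with $n^{-1/2}\le p\le\bar p$ and $2\le t\le\varepsilon np$, and fix $\delta>0$.
\begin{itemize}
\item[(i)] If $\kappa\le\frac12-\frac1{t+1}-\delta$, then whp, for all $i\ne j$, some convention contains $i$ but not $j$. Thus every atom is a single node.
\item[(ii)] Suppose $t$ is fixed and $\frac12-\frac1{t+1}+\delta\le\kappa\le\frac12-\delta$. Let $\alpha=(t+1)(\frac12-\kappa)\in(0,1)$. Then whp there are $n^{\alpha+o(1)}$ atoms, and one of them contains all but $n^{\alpha+o(1)}$ nodes.
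\end{itemize}
If $t>\log^2n$, then (i) holds without the lower bound on $p$.
\end{theorem}

For fixed $t$ there are thus three phases. When $t=2$, for instance, there is one atom if $\kappa>1/2$, a giant atom with many small ones if $1/6<\kappa<1/2$, and $n$ atoms if $\kappa<1/6$. The middle phase shrinks to a point as $t$ grows.

\begin{corollary}\label{sharp}
Consider $G(n,p)$ with $n^{-1/2}\le p\le\bar p$ and $2\le t\le\varepsilon np$, and fix $\delta>0$. Whp there is one atom if $\kappa\ge\frac12+\delta$, and more than one if $\kappa\le\frac12-\delta$. If $p$ is constant, let
\[
t^*=\log_{1/p}\frac{2(1-p)n}{\log n}.
\]
Then whp there is one atom if $t\le t^*-\delta$, and there are $n$ atoms if $t\ge t^*+\delta$.
\end{corollary}

The admissible growth rate of $t$ is therefore at most logarithmic. By comparison, if $G(n,p)$ is viewed as a model with two equal blocks, the remark of Jackson and Storms would give one atom for all $t$ up to about $np/2$. Theorem \ref{many} concerns exact thresholds, and does not conflict with their results on conventions that are robust to a fixed interval of fractional thresholds.

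Near the transition, Theorem \ref{many} is proved by counting closed cliques. That argument does not carry over to larger $t$. Conventions are not monotone in $t$, and cliques on $t+1$ nodes soon cease to exist. For large $t$ we first find exponentially many cohesive sets, each of which relatively few outsiders want to join. Many of these sets must share the same unwanted outsiders. We use the random links of those outsiders to pass to a subfamily in which their number is halved. The family is large enough for this step to be repeated until none remain.

\section{Concluding Remarks}

Under an absolute threshold, whether a well-connected random network is one community is decided by groups of $t+1$ people. The relevant comparison is between $np^t$ and $\log n$, and the transition comes long before $t$ is comparable to the degree.

We have not treated $t>\varepsilon np$, the two critical windows, or networks with $p<n^{-1/2}$ and $t\le\log^2n$. Our proof for large $t$ also gives no efficient way to find the conventions. Whether an algorithm or a natural adjustment process can reach them is open.

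\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Achlioptas, D. and A. Coja-Oghlan (2008): ``Algorithmic Barriers from Phase Transitions,'' \emph{FOCS}.
\item Angel, O. and B. Kolesnik (2018): ``Sharp Thresholds for Contagious Sets in Random Graphs,'' \emph{Annals of Applied Probability}, 28.
\item Boucheron, S., G. Lugosi, and P. Massart (2013): \emph{Concentration Inequalities}, Oxford University Press.
\item Dandi, Y., D. Gamarnik, and L. Zdeborov\'a (2023): ``Maximally-Stable Local Optima in Random Graphs and Spin Glasses: Phase Transitions and Universality,'' arXiv:2305.03591.
\item Ferber, A., M. Kwan, B. Narayanan, A. Sah, and M. Sawhney (2022): ``Friendly Bisections of Random Graphs,'' \emph{Communications of the AMS}, 2.
\item Finner, H. (1992): ``A Generalization of H\"older's Inequality and Some Probability Inequalities,'' \emph{Annals of Probability}, 20.
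\item Frankston, K., J. Kahn, B. Narayanan, and J. Park (2021): ``Thresholds versus Fractional Expectation-Thresholds,'' \emph{Annals of Mathematics}, 194.
\item Harris, T. E. (1960): ``A Lower Bound for the Critical Probability in a Certain Percolation Process,'' \emph{Proceedings of the Cambridge Philosophical Society}, 56.
\item Jackson, M. O. and E. C. Storms (2023): ``Behavioral Communities and the Atomic Structure of Networks,'' arXiv:1710.04656, first posted in 2017.
\item Janson, S., T. \L uczak, T. Turova, and T. Vallier (2012): ``Bootstrap Percolation on the Random Graph $G_{n,p}$,'' \emph{Annals of Applied Probability}, 22.
\item Minzer, D., A. Sah, and M. Sawhney (2023): ``On Perfectly Friendly Bisections of Random Graphs,'' arXiv:2305.03543.
\item Mishra, N., R. Schreiber, I. Stanton, and R. E. Tarjan (2007): ``Clustering Social Networks,'' \emph{Algorithms and Models for the Web-Graph}.
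\item Morris, S. (2000): ``Contagion,'' \emph{Review of Economic Studies}, 67.
\item Mossel, E., J. Niles-Weed, N. Sun, and I. Zadik (2022): ``A Second Moment Proof of the Spread Lemma,'' arXiv preprint.
\item Nakajima, S. and N. Sun (2023): ``Sharp Threshold Sequence and Universality for Ising Perceptron Models,'' \emph{SODA}.
\item Talagrand, M. (1999): ``Intersecting Random Half Cubes,'' \emph{Random Structures and Algorithms}, 15.
\item Xu, C. (2021): ``Sharp Threshold for the Ising Perceptron Model,'' \emph{Annals of Probability}, 49.
\end{list}}

\section*{Appendix}
\subsection*{Proofs}

The letters $c,C$ denote positive constants that may change from line to line. They depend only on $\bar p$, and also on $t$ when $t$ is constant. We take $n$ large. It suffices to prove each claim along a further subsequence of any subsequence, so we may assume that $t$ is constant or tends to infinity.

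Besides standard tail bounds, we use three published results. An event is \emph{decreasing} if it is preserved by deleting links.
\begin{itemize}
\item \emph{Harris (1960).} With independent links, decreasing events $D,D'$ satisfy $\Pr(D\cap D')\ge\Pr(D)\Pr(D')$.
\item \emph{Finner (1992).} Suppose events $F_1,\dots,F_h$ are determined by independent variables, each of which enters at most two of the events. Then $\Pr(\bigcap_kF_k)\le\prod_k\Pr(F_k)^{1/2}$.
\item \emph{Frankston, Kahn, Narayanan, and Park (2021, Theorems 1.1 and 1.6).} Suppose a random set of links $H$ satisfies $\Pr(F\subseteq H)\le r^{|F|}$ for every set of links $F$. If $p\ge Cr\log n$, then with probability at least $1/2$, $G(n,p)$ contains some possible value of $H$.
\end{itemize}

\bigskip
\noindent\textbf{Proof of Theorem \ref{one}:}
As $\kappa$ is continuous and increasing in $p$, we may lower $p$ until $\kappa=\frac12+\delta$. Then $np^t=\Theta(\log n)$, so $t=O(\log n)$ and $p\ge n^{-1/2}$. A set of size $s$ is closed with probability at most $(1-\pi(s))^{n-s}$. We consider three ranges of $s$.

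\medskip
\noindent\emph{Large sets.} Choose $s_0\ge t+2$ with $n\pi(s_0)\ge8s_0\log n$. If $t\to\infty$, take $s_0=t+2$, since $\pi(t+2)\ge ct^2p^t$. If $t$ is constant, a large constant $s_0$ works, since $n\pi(s)\sim\binom st\kappa\log n$ for fixed $s$.

For $s_0\le s\le n/2$ we have $1-\pi(s)\le(1-\pi(s_0))^{\lfloor s/s_0\rfloor}$. A set of size $s$ is thus closed with probability at most $\exp(-n\pi(s_0)s/(4s_0))\le n^{-2s}$. A set that omits $r<n/2$ nodes is closed with probability at most $e^{-rnp/16}$. By a union bound, whp no set other than $N$ with at least $s_0$ nodes is closed. This step uses only that $np^t=\Theta(\log n)$.

\medskip
\noindent\emph{Sets with $t+2\le s<s_0$.} Here $t$ is constant. Fix a set $T$ of size $s-1$. For $v\notin T$ let $a_v=\Pr(d_v(T)\ge t)$, and put $\Lambda=\sum_va_v$ and $\Lambda_0=(n-s)\pi(s)$. The expected number of outsiders with at least $t$ neighbors in $T\cup\{v\}$ is at least $\max(\Lambda-1,\Lambda_0)$. Hence
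\[
\sum_{v\notin T}\Pr(T\cup\{v\}\text{ is a convention})\le\Lambda e^{-\max(\Lambda-1,\Lambda_0)}\le(\Lambda_0+1)e^{-\Lambda_0}.
\]
The expected number of conventions of size $s$ is therefore at most $n^{s-1-\kappa\binom st+o(1)}$. This tends to 0, because $s\ge4$ gives $\binom st\ge\binom s2\ge2(s-1)$.

\medskip
\noindent\emph{Sets with $s=t+1$.} Such a convention is a clique $(v_0,\dots,v_t)$. Let $M=\log^3n$, and for $0\le k\le t$ let
\[
D_k=\sum_{w\notin\{v_0,\dots,v_{k-1}\}}\ \prod_{l<k}p_{wv_l}.
\]
Suppose $D_k>Mp^{k-t}$ for some $k$. Then the expected number of outsiders linked to all of $v_0,\dots,v_{t-1}$ is at least $M-t-1$. Such tuples contribute at most $n^{t+1}e^{-M+t+1}=o(1)$ conventions in expectation.

For the other tuples, sum the probability of being a clique over $v_t$, then over $v_{t-1}$, and so on. The total is at most
\[
\prod_{k=0}^tMp^{k-t}=M^{t+1}p^{-t(t+1)/2}\le(M\sqrt n)^{t+1}.
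\]
Independently of its internal links, each tuple is closed with probability at most $n^{-(t+1)(\kappa-o(1))}$. The product of these two bounds tends to 0. \qed

\bigskip
\noindent\textbf{Proof of Theorem \ref{many}(ii):}
Let $t$ be fixed, and at first assume only $\frac1{10}\le\kappa\le\frac12-\delta$. Let $X$ count the conventions of size $t+1$. Then
\[
EX=\binom n{t+1}p^{\binom{t+1}2}(1-\pi(t+1))^{n-t-1}=n^{\alpha+o(1)}\to\infty.
\]
Two such conventions cannot share exactly $t$ nodes, since neither would be closed. Suppose two sets of size $t+1$ share $k\le t-1$ nodes. An outsider with $t$ neighbors in each has at least $t+1$ in their union, which has probability $O(p^{t+1})=o(1/n)$. The probability that both are conventions is thus at most $(1+o(1))p^{-\binom k2}$ times the product of the two probabilities.

So the expected number of disjoint ordered pairs of these conventions is at most $(1+o(1))(EX)^2$. The expected number of distinct intersecting pairs is $O((EX)^2/n)$, since $n^{-k}p^{-\binom k2}\le1/n$ for $1\le k<t$. By Chebyshev's inequality,
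\begin{equation}\label{cliques}
X=(1+o(1))EX\quad\text{whp}.
\end{equation}

Under the hypothesis of (ii), $\alpha\le1-3\delta$. Whp there are then $o(X)$ intersecting pairs. This leaves $n^{\alpha+o(1)}$ disjoint conventions, and so at least that many atoms.

Conversely, the first step of the preceding proof shows that whp all proper conventions have bounded size. A convention of size $s$ contains at least $st/2$ links. The expected number of them is therefore at most $n^{s/2-\kappa\binom st+o(1)}$. The exponent equals $\alpha$ at $s=t+1$. It does not increase afterwards, since $\kappa\ge1/6$ and $\binom s{t-1}\ge3$. So whp at most $n^{\alpha+o(1)}$ nodes lie in proper conventions, and the rest form one atom. \qed

\bigskip
\noindent\textbf{Proof of Theorem \ref{many}(i):}
The proof uses three lemmas. The first shows that searching for a cohesive set does not make it less likely to be closed.

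\begin{lemma}\label{first}
Let links be independent, some possibly deterministic. Let $S_1,S_2,\dots$ be sets of nodes. For each $k$, let $D_k$ be a decreasing event that does not depend on the links inside $S_k$, with $\Pr(D_k)\ge1-\zeta$. Then
\[
\Pr(\text{for some }k,\ S_k\text{ is cohesive and }D_k\text{ holds})\ge(1-\zeta)\Pr(\text{some }S_k\text{ is cohesive}).
\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{first}:}
Let $E_k$ be the event that $S_k$ is the first cohesive set in the list. Fix links inside $S_k$ that make it cohesive. Both $E_k$ and $D_k$ are decreasing in the remaining links. Harris's inequality gives $\Pr(E_k\cap D_k)\ge(1-\zeta)\Pr(E_k)$. Now sum over $k$. \qed

\medskip
The second lemma supplies many cohesive sets that are nearly closed.

\begin{lemma}\label{plant}
For all $\eta\in(0,\frac1{20}]$ and $K_0$ there is $\varepsilon>0$ with the following property. Suppose $t\to\infty$, $p^t<n^{-5/4}$, and $t\le\varepsilon np$. Then there is an integer $s\ge t$ such that $K=n/s\ge K_0$ and, with $L=\log K$:
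\begin{itemize}
\item[(a)] $\pi_0:=\Pr(\Bin(s,p)\ge t-\sqrt t)\le K^{-1.1}$.
\item[(b)] $0\le\log\frac t{sp}\le C(L/t+\sqrt{L/t})$, where $C$ depends only on $\bar p$.
\item[(c)] Any given set $V$ of at least $nK^{-1/20}$ nodes whp contains at least $K^{s/10}$ cohesive sets $S$ of size $s$ for which at most $\eta s$ nodes $w\notin S$ have $d_w(S)\ge t-1$.
\end{itemize}
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{plant}:}
\emph{Choosing $s$.} Let $t'=t+D\sqrt t$, where $D$ is a large constant depending on $\eta$. Let $I(a)=a\log\frac ap+(1-a)\log\frac{1-a}{1-p}$. Choose $a\in(p,1)$ with
\[
\frac{t'}aI(a)=1.2\log\frac{na}{t'}.
\]
A solution exists because the left side is the smaller one at $a=p$, and exceeds $1.25\log n$ at $a=1$.

With $H$ the binary entropy,
\[
\log\frac1p-\frac{H(a)}a\le\frac{I(a)}a\le\frac{1.2\log n}t\le0.96\log\frac1p.
\]
So $H(a)/a\ge0.04\log(1/\bar p)$, which gives $a\le1-c$.

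Let $s=\lceil t'/a\rceil$. Then $t'\le sa\le t'+1$, $K\ge1/(2\varepsilon)$, and $sI(a)=(1.2+o(1))L$. By taking $\varepsilon$ small, we may assume that $K$ is as large as needed in terms of $\eta$, $D$, and $K_0$.

Put $\mu=\log\frac ap$ and $\lambda=\log\frac{a(1-p)}{p(1-a)}$. We have $I(a)\ge a(\mu-1+e^{-\mu})\ge ca\min(\mu,\mu^2)$, and $\lambda\le\mu+\frac{a-p}{1-a}\le C\mu$. Thus
\begin{equation}\label{tilt}
\mu\le\lambda\le C\big(L/t+\sqrt{L/t}\big).
\end{equation}
In particular, $\lambda\sqrt t/L$ is as small as we wish once $K$ and $n$ are large. Chernoff's bound with parameter $\lambda$ gives
\[
\pi_0\le\exp\big(-sI(a)+\lambda(D+2)\sqrt t\big),
\]
which proves (a). A binomial variable is at least the integer part of its mean with probability at least $1/2$, so (a) implies $sp\le t$. Since $t/(sp)\le a/p$, (b) follows from (\ref{tilt}).

\medskip
\noindent\emph{Planting.} Let $b=\lfloor\eta s/3\rfloor$ and $u=s+2b\le\frac{31}{30}s$. Choose a $u$-subset $U$ of $V$ uniformly and independently of $g$. Form $g^+\supseteq g$ by adding each missing link inside $U$ with probability $\frac{a-p}{1-p}$. Given $U$, the links of $g^+$ are independent, with probability $a$ inside $U$ and $p$ elsewhere.

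Let $\lk(J)$ count the links of $g^+$ inside $J$, and $\lk(S,R)$ those between $S$ and $R$. The log-likelihood ratio of probability $a$ against $p$ for the links inside $J$ is
\[
\ell(J)=\lambda\Big(\lk(J)-a\tbinom{|J|}2\Big)+\tbinom{|J|}2I(a).
\]
Call a $u$-subset $U'$ of $V$ \emph{typical} if it has these three properties in $g^+$:
\begin{itemize}
\item[(T1)] $\lk(S,R)>tb$ for all disjoint $S,R\subset U'$ with $|S|=s$ and $|R|=b$.
\item[(T2)] $\ell(J)\le0.7|J|L$ for all $J\subseteq U'$ with $|J|\ge b$.
\item[(T3)] For each $s$-subset $S$ of $U'$, at most $b$ nodes outside $U'$ have $t-1$ or more neighbors in $S$.
\end{itemize}

The planted set $U$ is whp typical. By Chernoff's bound, (T1) fails with probability at most $3^ue^{-D^2b/4}$, which is $o(1)$ for large $D$. By (a), (T3) fails with probability at most
\[
2^u(en\pi_0/b)^b\le2^u(4eK^{-0.1}/\eta)^b=o(1).
\]
For (T2), each $\lk(J)$ has mean at most $ut$. By Bernstein's inequality it exceeds its mean by $3u\sqrt t$ with probability at most $e^{-2u}$. So whp, for all $J\subseteq U$ with $|J|\ge b$,
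\[
\ell(J)\le|J|\Big(\frac{3u}b\lambda\sqrt t+\frac{uI(a)}2\Big)\le0.7|J|L.
\]

\medskip
\noindent\emph{Resampling.} Let $M=\binom{|V|}u$ and $Z=M^{-1}\sum_{U'}e^{\ell(U')}$. The conditional law of $U$ given $g^+$ is $\nu(U')=e^{\ell(U')}/(MZ)$. The expected $\nu$-mass of the atypical sets equals the probability that $U$ is atypical, which is $o(1)$. Also, $Z$ is the likelihood ratio of the law of $g^+$ against $G(n,p)$, so $\Pr(Z\le e^{-u})\le e^{-u}$.

Condition on $U$ and on links inside $U$ that satisfy (T2). The conditional mean of $e^{\ell(U')}$ is $e^{\ell(U\cap U')}$. The fraction of sets $U'$ with $|U\cap U'|=k$ is at most $2^u(u/|V|)^k\le2^u(2K^{-0.95})^k$. So the sets with $|U\cap U'|\ge b$ contribute to $Z$, in conditional expectation, at most
\[
\sum_{k\ge b}2^u(2K^{-1/4})^k\le e^{-3u}.
\]
By Markov's inequality, whp $Z>e^{-u}$ and the typical sets with $|U\cap U'|<b$ have $\nu$-mass at least $1/2$. Each of them has mass at most $e^uK^{0.7u}/M\le(2eK^{-1/4})^u$. Hence there are at least $K^{s/5}$ of them.

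\medskip
\noindent\emph{Extracting cohesive sets.} For each such $U'$, take $s+b$ nodes of $U'\setminus U$. Let $S$ be an $s$-subset of these with the most internal links, and let $R$ be the rest. By (T1), some node of $R$ has at least $t+1$ neighbors in $S$. Exchanging it for a member of $S$ with fewer than $t$ neighbors in $S$ would add a link. So $S$ is cohesive in $g^+$. Since $S$ avoids $U$, it is cohesive in $g$ as well.

By (T3), at most $3b\le\eta s$ outsiders have $t-1$ or more neighbors in $S$. Each $S$ arises from at most $\binom n{2b}\le K^{3b}\le K^{s/20}$ sets $U'$. This proves (c). \qed

\medskip
The third lemma shows that, in a large family of sets, a new node's links are very likely to put it above the threshold for many members and below it for many others.

\begin{lemma}\label{row}
There are constants $K_1,C_1$, depending only on $\bar p$, with the following property. Let $t>\log^2n$, and let $s$ satisfy (b) with $K=n/s\ge K_1$. Let $\F$ be a family of at least $K^{s/20}$ sets of size $s$, and let $R$ contain each node independently with probability $p$. If $L\le x\le20\log n$, then with probability at least $1-e^{-x}$, at least $e^{-C_1x}|\F|$ members $S$ have $|S\cap R|\ge t$. The same holds with $|S\cap R|\le t-2$ in place of $|S\cap R|\ge t$.
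\end{lemma}

\noindent\textbf{Proof of Lemma \ref{row}:}
By (b), $t/2\le sp\le t$ and $t-sp\le C\sqrt{tx}$. Take $\sigma=1$ for the first claim and $\sigma=-1$ for the second. Let $\beta=A\sqrt{x/t}$ for a large constant $A$, so $\beta=o(1)$. The constants $c,C,c_0$ below do not depend on $A$. Define
\[
y_v=\sigma\beta(1_{v\in R}-p),\qquad f(z)=\log\Big(\frac1{|\F|}\sum_{S\in\F}\exp\sum_{v\in S}z_v\Big).
\]

For $z\in[-1,1]^N$, draw $S,S'\in\F$ independently, with probabilities proportional to the terms of this sum. Let $w_v=\Pr(v\in S)$. Then $\partial_vf=w_v$, $\partial_v^2f=w_v(1-w_v)$, and $\sum_vw_v=s$. Changing $z_v$ by at most 1 changes each of $w_v$ and $1-w_v$ by a factor of at most $e$.

Each member of $\F$ has probability at most $e^{2s}K^{-s/20}$. Given $S$, at most $2^s(40eK)^{s/40}$ sets $S'$ have $|S\setminus S'|\le s/40$. For large $K_1$ these have total probability at most $1/2$. Therefore
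\begin{equation}\label{spread}
\sum_v\partial_v^2f(z)=E|S\setminus S'|\ge s/80\qquad\text{for all }z\in[-1,1]^N.
\end{equation}

For $0\le\theta\le1$, averaging over $y_v$ alone and using the mean value theorem gives
\[
\frac d{d\theta}Ef(\theta y)=\sum_vE[y_v\,\partial_vf(\theta y)]\ge e^{-2}\theta\beta^2p(1-p)\sum_vE\,\partial_v^2f(\theta y).
\]
By (\ref{spread}) and $f(0)=0$, we obtain $Ef(y)\ge c_0A^2x$.

Let $\Delta_v$ be the change in $f(y)$ when the membership of $v$ in $R$ is switched. Then $|\Delta_v|\le e\beta w_v$, so $\sum_v\Delta_v^2\le C\beta^2s$. For a single coordinate, Jensen's inequality gives $\mathrm{Ent}_v(e^{\theta f})\le\mathrm{Cov}_v(\theta f,e^{\theta f})$. By subadditivity of entropy, for $|\theta|\le1$,
\[
\mathrm{Ent}(e^{\theta f})\le Cp\theta^2E\Big[e^{\theta f}\sum_v\Delta_v^2\Big]\le C\theta^2A^2x\,Ee^{\theta f}.
\]
Integrating by Herbst's argument yields $\log Ee^{\theta(f-Ef)}\le C\theta^2A^2x$ for $|\theta|\le1$.\footnote{Here $\mathrm{Ent}(W)=E[W\log W]-EW\log EW$. For subadditivity and Herbst's argument, see Boucheron, Lugosi, and Massart (2013, Chapters 4 and 6).} Take $\theta$ to be a small negative constant. For large $A$,
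\[
\Pr\big(f(y)\le c_0A^2x/2\big)\le e^{-cA^2x}\le e^{-x}/2.
\]

Next, $Ee^{f(2y)}=(Ee^{2y_1})^s\le e^{CA^2x}$. So $e^{f(2y)}\le2e^{x+CA^2x}$ except with probability $e^{-x}/2$. Outside these two exceptional events, apply the Paley--Zygmund inequality to a uniform member of $\F$. It shows that a fraction at least $e^{2f(y)-f(2y)}/4\ge e^{-C_1x}$ of the members have $\sum_{v\in S}y_v\ge f(y)-\log2$. For these members and large $A$,
\[
\sigma(|S\cap R|-sp)\ge c_0A\sqrt{tx}/4\ge|t-sp|+2.
\]
This gives both claims. \qed

\bigskip
We now prove Theorem \ref{many}(i). Passing to a subsequence, one of four cases holds:
\begin{enumerate}
\item $p^t\ge n^{-5/4}$;
\item $p^t<n^{-5/4}$ and $t$ is constant;
\item $p^t<n^{-5/4}$, $t\to\infty$, and $t\le\log^2n$;
\item $t>\log^2n$, which implies $p^t<n^{-5/4}$.
\end{enumerate}
In the first three cases we fix $i\ne j$ and show that the required convention exists with probability $1-o(n^{-2})$. Let $h=\lceil\log^2n\rceil$. A given node has degree within $(np)^{2/3}$ of $np$ with probability $1-o(n^{-2})$. When we condition on a neighborhood, we assume that it has such a size.

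\medskip
\noindent\emph{A reduction for Cases 1 and 2.} Condition on $N_i$. Choose $h$ disjoint pools in $N\setminus\{i,j\}$. Each consists of a set $Y$ of $\lfloor np/(2h)\rfloor$ neighbors of $i$ and a set $Y'$ of $\lfloor(1-\bar p)n/(2h)\rfloor$ non-neighbors. A pool \emph{succeeds} if some convention $S$ satisfies $i\in S\subseteq Y\cup Y'\cup\{i\}$.

Success depends only on links with an endpoint in the pool, so each link matters for at most two pools. If each pool succeeds whp, then by Finner's inequality all fail with probability at most $2^{-h/2}=o(n^{-2})$. It thus suffices to consider one pool.

\medskip
\noindent\emph{Case 1.} Write $p^t=n^{-\theta}$. Then $1-o(1)\le\theta\le5/4$ and $t=O(\log n)$. We may assume that $\theta$ converges. Let $X$ count the $t$-subsets $T$ of $Y$ for which $T\cup\{i\}$ is a convention.

Let $a_w$ be the probability that an outsider $w$ has at least $t$ neighbors in $T\cup\{i\}$. It equals $\Pr(\Bin(t,p)\ge t-1)$ if $w\in N_i$, and $p^t$ otherwise. So
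\[
\Lambda:=\sum_wa_w=(1+o(1))(t+1)\kappa\log n,\qquad a_w\le tp^{t-1}\le n^{-1/2+o(1)}.
\]
Each $T$ is therefore counted with probability $p^{\binom t2}e^{-\Lambda+o(1)}$.

Let $|T\cap T'|=k$. If $k=t-1$, the two sets cannot both be counted. In general, an outsider $w$ wants to join both cliques with probability at most $a_w\beta_{t-k}$, where $\beta_r=\Pr(\Bin(r,p)\ge r-1)$. So both are counted with probability at most
\[
p^{2\binom t2-\binom k2}\exp(-2\Lambda+\Lambda\beta_{t-k}+o(1)).
\]
We have $\beta_r\le rp^{r-1}$ for $r\ge1$, and in particular $\Lambda\beta_t=o(1)$. Thus
\[
\frac{EX^2}{(EX)^2}\le1+o(1)+2\sum_{1\le k\le t,\ k\ne t-1}\Big(\frac{t^2}{|Y|}\Big)^kp^{-\binom k2}e^{\Lambda\beta_{t-k}}.
\]
The logarithm to base $n$ of the $k$th term is at most
\begin{equation}\label{exponent}
-k\Big[1-\frac{\theta(k+1)}{2t}-o(1)\Big]+(1+o(1))(t+1)\kappa\beta_{t-k}.
\end{equation}
The bracket is at least $1/17$. The second summand is $o(1)$ in each of the following situations: $\lim\theta>1$; $t$ is constant and $k\le t-2$; $t\to\infty$ and $k\le t-\sqrt t$.

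Otherwise $\theta\to1$ and $k=(1-o(1))t$. Then (\ref{exponent}) is at most
\[
-\frac{t-1}2+(t+1)\kappa+o(t)\le-\delta(t+1)+o(t).
\]
All $O(\log n)$ terms are therefore bounded by a fixed negative power of $n$. So $X>0$ whp.

\medskip
\noindent\emph{Case 2.} Let $\rho=\frac t2+\frac t{t+1}$, so that $(\rho-1)/t<1/2$. Fix $\gamma\in(0,\frac14]$ with $(1+\gamma)(\rho-1)/t<1/2$. Let $m=\lceil n^{-(1+\gamma)/t}/p\rceil$ and $x=mp$. Then $p\le x=\Theta(n^{-(1+\gamma)/t})$.

Build a random $t$-regular graph $H$ as follows. Choose $t$ nodes uniformly from $Y$ and $(t+1)m-t$ nodes uniformly from $Y'$. Divide them into $t+1$ classes of size $m$. Join each two classes by an independent uniform perfect matching.

Let $F$ be a set of links that $H$ can contain. Suppose it has $v$ endpoints, of which $v_1$ are in $Y$. Then
\[
|F|+v_1\le\min\Big\{\binom v2,\frac{tv}2\Big\}+\min\{v,t\}\le\rho v.
\]
A uniform matching contains $k$ prescribed links with probability at most $(e/m)^k$. Using $np\ge\sqrt n$ and $v\ge2|F|/t$, we get
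\[
\Pr(F\subseteq H)\le\Big(\frac t{|Y|}\Big)^{v_1}\Big(\frac{(t+1)m}{|Y'|}\Big)^{v-v_1}\Big(\frac em\Big)^{|F|}\le p^{|F|}\Big(\frac{Chx^{1-\rho}}{np}\Big)^v\le(pn^{-c})^{|F|}.
\]
Generate the links in the pool in $h$ independent rounds, each with probability at least $p/h$. Apply the theorem of Frankston, Kahn, Narayanan, and Park to each round. Whp the pool contains a possible value of $H$. Its nodes together with $i$ form a cohesive set.

Any given set consisting of $i$ and $(t+1)m$ nodes of the pool fails to be closed with probability $O(nx^t+npx^{t-1})=O(n^{-\gamma})$. By Lemma \ref{first}, the pool succeeds whp.

\medskip
\noindent\emph{Case 3.} Take $s$ from Lemma \ref{plant}. By (b), $K\ge np/t\ge n^{0.49}$. Condition on $N_j$ and let $W=N\setminus(N_j\cup\{i,j\})$, so $|W|\ge cn$. We first show that, with probability $1-o(n^{-2})$, some $s$-subset $A$ of $W$ makes $A\cup\{i\}$ cohesive.

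Suppose $p\ge n^{-1/100}$. With probability $1-o(n^{-2})$, the set $N_i\cap W$ contains $h$ disjoint sets of size at least $n^{0.98}\ge nK^{-1/20}$. By (c), each independently contains a cohesive $s$-set with probability at least $1/2$. Any such set will do, since $s\ge t$.

Suppose instead $p<n^{-1/100}$. By (b), $sp\ge tn^{-o(1)}$, so $s/t\ge n^{1/200}$. Split $W$ into $h$ nearly equal parts and apply (c) to each. With probability at least $1-2^{-h}$, $W$ contains a family of at least $K^{s/10}$ cohesive $s$-sets.

Generate the links from $i$ to $W$ in $t$ independent rounds, each with probability at least $p/t$. Call a node \emph{popular} if it lies in a fraction at least $1/(2n)$ of the current family. In each round we select a new popular node linked to $i$, and keep only the members that contain it.

The family always has at least $K^{s/10}(2n)^{-t}\ge2K^{s/20}$ members, and at least half of them consist entirely of popular nodes. So the number $P$ of popular nodes satisfies $\binom Ps\ge K^{s/20}$, whence $P\ge sK^{1/20}/e$. A round offers no new popular node with probability at most $\exp(-(P-t)p/t)\le\exp(-n^{1/50})$. After $t$ successful rounds, any remaining member can serve as $A$.

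It remains to stop the behavior from reaching $j$. For a fixed $s$-subset $A$ of $W$, let
\[
B=\{w\notin A\cup\{i\}:d_w(A)\ge t-\sqrt t\}.
\]
Note that $j\notin B$. Let $D_A$ be the event that every node outside $A\cup\{i\}$ has fewer than $\sqrt t-1$ neighbors in $B$. This event is decreasing and does not depend on links inside $A\cup\{i\}$.

For each such node, including $j$, the number of neighbors in $B$ is a sum of independent indicators. By (a) and (b), its mean is at most $2np\pi_0\le2tK^{-0.1}\le n^{-0.04}$. So $D_A$ fails with probability at most $n^{1-0.04(\sqrt t-1)}=o(n^{-2})$.

By Lemma \ref{first}, with probability $1-o(n^{-2})$ there is an $A$ for which $A\cup\{i\}$ is cohesive and $D_A$ holds. Then $A\cup B\cup\{i\}$ is closed. A convention between these two sets contains $i$ and not $j$.

\medskip
\noindent\emph{Case 4.} This case does not use $p\ge n^{-1/2}$. Let $C_2=1+10C_1$. Apply Lemma \ref{plant} with
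\[
\eta=\min\Big\{\frac1{20},\frac1{160C_2}\Big\},\qquad K_0=\max\{K_1,e^2/\eta\}.
\]
This determines the constant $\varepsilon$ of the theorem.

Given $i\ne j$, a \emph{candidate} is an $s$-subset $S$ of $N\setminus\{i,j\}$ for which $S\cup\{i\}$ is cohesive. A \emph{spoiler} of $S$ is a node outside $S\cup\{i\}$ with at least $t$ neighbors in $S\cup\{i\}$. Let $\G_m$ be the family of candidates with at most $m$ spoilers. We must show that whp $\G_0\ne\emptyset$ for all $i\ne j$.

Fix three disjoint sets $V$ of size $\lfloor n/3\rfloor$. For each of them and each $i\notin V$, consider the cohesive $s$-subsets of $V$ in which at most $\eta s$ outsiders other than $i$ have $t-1$ or more neighbors. This family does not depend on the links of $i$. By (c), whp all these families have at least $K^{s/10}$ members. Apply Lemma \ref{row} to the links of $i$ with $x=2\log n$, and take a union bound over $i$ and $V$. Some $V$ avoids both $i$ and $j$, so whp
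\begin{equation}\label{start}
|\G_{\lfloor\eta s\rfloor}|\ge K^{s/10}n^{-2C_1}\ge K^{3s/40}\qquad\text{for all }i\ne j.
\end{equation}
The last inequality uses $s\ge t>\log^2n$.

We claim that whp the following holds for all $i\ne j$ and $1\le m\le\eta s$:
\begin{equation}\label{halve}
\text{if }\ |\G_m|\Big(\frac{en}m\Big)^{-C_2m}\ge K^{s/20},\quad\text{then }\ |\G_{\lfloor m/2\rfloor}|\ge|\G_m|\Big(\frac{en}m\Big)^{-C_2m}.
\end{equation}

Fix $i$, $j$, and a set $B\subseteq N\setminus\{i\}$ of size $m$. Let $\F_B$ be the family of candidates that are disjoint from $B$ and have no spoiler outside $B$. This family is determined by the links with no endpoint in $B$. Condition on those links, and put $x=10\log(en/m)$, which lies in $[L,20\log n]$.

Starting from $\F_B$, process the nodes $w\in B$ one at a time, stopping if the current family has fewer than $K^{s/20}$ members. Reveal the links from $w$ to $N\setminus B$. If a fraction at least $e^{-C_1x}$ of the current members have $d_w(S)\le t-2$, keep only those members. Node $w$ spoils none of them. Otherwise say that $w$ \emph{fails}, and leave the family unchanged.

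By Lemma \ref{row}, each node fails with conditional probability at most $e^{-x}$. So $m/2$ or more nodes fail with probability at most $2^m(en/m)^{-5m}$. Summing over all $i$, $j$, and $B$ gives at most
\[
n^2\sum_{1\le m\le\eta s}(en/m)^{-3m}=o(1).
\]
Thus whp fewer than $m/2$ nodes fail for every choice of $i$, $j$, and $B$.

Every member of $\G_m$ lies in some $\F_B$. So some $B$ has $|\F_B|\ge|\G_m|(en/m)^{-m}$. Under the hypothesis of (\ref{halve}), the procedure for this $B$ does not stop early. It keeps a fraction at least $(en/m)^{-10C_1m}$ of $\F_B$, and only failed nodes can spoil the members that it keeps. This proves (\ref{halve}).

Now start from (\ref{start}) and halve $m$ repeatedly. The logarithm of the total factor lost is at most
\[
C_2\sum_{k\ge0}\frac{\eta s}{2^k}\log\frac{2^keK}\eta\le4C_2\eta sL\le\frac{sL}{40}.
\]
The hypothesis of (\ref{halve}) therefore holds at every step, and $|\G_0|\ge K^{s/20}$. For $S\in\G_0$, the set $S\cup\{i\}$ is a convention that contains $i$ and not $j$. This completes the proof of Theorem \ref{many}. \qed

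\bigskip
\noindent\textbf{Proof of Corollary \ref{sharp}:}
Theorem \ref{one} covers $\kappa\ge\frac12+\delta$. Suppose $\kappa\le\frac12-\delta$, and pass to a subsequence. If $t\to\infty$ or $\kappa\le\frac1{10}$, apply Theorem \ref{many}(i). Otherwise $t$ is constant and (\ref{cliques}) gives a proper convention.

Now let $p$ be constant. If $t\le t^*-\delta$, then $\kappa\ge p^{-\delta}/2$ and Theorem \ref{one} applies. If $t\ge t^*+\delta$, then $t\to\infty$ and $\kappa\le(1+o(1))p^\delta/2$, so Theorem \ref{many}(i) applies. \qed

\end{document}
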